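# Private online aggregative games with time-varying constraints: regret under arbitrary budget schedules, and a fourth-root law for low-rank aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed Nash equilibrium tracking in strongly monotone online aggregative games with time-varying compact convex constraints. The games are fixed in advance, and each player learns its own cost function after acting. The record of all messages and actions must be $(\epsilon_t,\epsilon_te^{-\Lambda})$-differentially private for any one cost function of round $t$, where $\epsilon_t\le1$ and $\Lambda\ge2$. Let $d$ be the action dimension, and let $r\le d$ be the dimension of the affine image through which an action enters the aggregate. Let the integer $P\ge1$ bound the variation of the equilibria and aggregation maps, in units of the diameter.

We give an algorithm whose expected dynamic regret is at most a constant times the number of rounds that can be covered by $P$ intervals, each of total budget at most $\sqrt\Lambda\,[(d+\Lambda)(r+\Lambda)]^{1/4}$. No separate slow-variation condition on the constraints is needed. For fixed $d$ and $\Lambda$, the bound is minimax optimal for every schedule $(\epsilon_t)$. When $\max\{r,2\ln d\}\le\Lambda\le d$, it is also optimal in $d$ and $\Lambda$. In that range, the minimax regret for a constant budget $\epsilon$ has order $\min\{T,\;P\,d^{1/4}\Lambda^{3/4}/\epsilon\}$.

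## 1. Introduction

Players in an aggregative game interact through an average of their contributions, as competing firms do through total supply. When costs and capacities change, the equilibrium moves, and an algorithm is judged by its dynamic regret. Without noise, strong convexity gives regret linear in the variation of the problem, both for one learner [2] and for cooperative aggregative problems with moving constraints [3].

The messages used for tracking can expose the players' costs. Private methods exist for static games [4], and for online games using correlated masks [5] or Laplace noise under delays [6]. Private dynamic regret has also been studied for prediction with experts [7].

The closest work is [1], which combines projected gradient play, average tracking and independent Gaussian gradient noise. Its main regret bound, Theorem 2 there, has order at least $T^{3/4}$ for every step-size. It is sublinear only if the equilibrium path length is $o(\sqrt T)$ and the constraint sets move slowly in one-way Hausdorff distance. It also depends on the privacy schedule only through the largest noise variance.

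We keep the information and communication model of [1], and the assumptions in Section 2 come from it. Our contributions are as follows.

(1) For a constant budget and fixed $d,\Lambda$, we obtain regret $O(1+V_T)$, where $V_T$ is the variation of the equilibria and aggregation maps. The horizon and the Hausdorff term disappear (Theorem 2).

(2) For fixed $d,\Lambda$, we determine the order of the minimax regret for every schedule $\epsilon_t\in(0,1]$, with $\delta_t=\epsilon_te^{-\Lambda}$. This includes budgets that vanish or fluctuate (Corollary 1(i)).

(3) When $\max\{r,2\ln d\}\le\Lambda\le d$, we determine the minimax regret up to a factor independent of $d$ and $\Lambda$. The dimension enters as $d^{1/4}$, rather than the $\sqrt d$ of Gaussian averaging (Corollary 1(ii)). Affine aggregates in $\mathbb R^m$ have $r\le m$. For general nonlinear aggregates we only have $r=d$, and our bound then scales as $\sqrt d$.

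We know of no earlier result of type (2) or (3) for this problem.

The fourth root has a simple source. If a path is cut into $M$ blocks, most blocks have diameter $O(1/M)$ times its length. Averaging such blocks reduces the sensitivity by $M^2$ while increasing the delay only by $M$. In a game the players do not know the equilibrium path, so we first generate accurate hidden estimates of it with a faster loop that releases only $r$-dimensional vectors.

Several tools are borrowed:

- truncated Laplace noise [8] and private dyadic histograms [9];
- averaging over mutually close points [10,11];
- weighting records by their budgets, as in heterogeneous privacy [12];
- fingerprinting [13], combined with group privacy as in [14].

Our lower-bound instance is a Gaussian version of the low-accuracy averaging problem of [15,16]. Their trade-off already suggests the exponent $1/4$ when the accuracy ratio equals the number of points. We give a direct proof that keeps the exact power of $\Lambda$.

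Section 2 sets up the problem. Section 3 contains the algorithm, its analysis and the lower bounds. Section 4 treats a Cournot market, and Section 5 concludes.

**Notations.** Norms are Euclidean or spectral, and $\operatorname{proj}_X$ is the projection onto $X$. Bold symbols stack the vectors of all players. We write $\operatorname{clip}_c$ for the projection onto the centered ball of radius $c$.

## 2. Preliminaries and problem description

### 2.1. Online aggregative games

In round $t\ge1$, player $i\in\{1,\dots,N\}$ knows its set $X_{i,t}\subset\mathbb R^{n_i}$ and chooses $x_{i,t}\in X_{i,t}$. It then learns the continuously differentiable functions $f_{i,t}$ and $\psi_{i,t}$. Its cost is $f_{i,t}(x_{i,t},\tau_t(\mathbf x_t))$, where
$$\tau_t(\mathbf x)=\frac1N\sum_j\psi_{j,t}(x_j)\in\mathbb R^m .$$
The sequence of games is fixed in advance. Put $d=\max_i n_i$, $X_t=\prod_iX_{i,t}$, and
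$$F_{i,t}(x,y)=\nabla_1f_{i,t}(x,y)+\tfrac1N\nabla\psi_{i,t}(x)\nabla_2f_{i,t}(x,y).$$
The pseudogradient is $F_t(\mathbf x)=\operatorname{col}_iF_{i,t}(x_i,\tau_t(\mathbf x))$.

### 2.2. Differential privacy

Fix $\Lambda\ge2$ and a public schedule $\epsilon_t\in(0,1]$. For two probability laws, write $\mathbb P\approx_\varepsilon\mathbb P'$ if, for every event $\mathcal O$,
$$\mathbb P(\mathcal O)\le e^\varepsilon\mathbb P'(\mathcal O)+\varepsilon e^{-\Lambda},$$
and the same holds with the laws exchanged.

**Definition 1.** An algorithm is *private* if the following holds for every horizon. Whenever two cost sequences differ only in one function $f_{i,t}$, the laws of the record of all messages and actions satisfy $\mathbb P\approx_{\epsilon_t}\mathbb P'$. The sets, aggregation maps, graphs and initial points are public.

This is $(\epsilon_t,\delta_t)$-differential privacy with $\delta_t=\epsilon_te^{-\Lambda}$. Any requirement with $\inf_t\delta_t>0$ is met by a suitable $\Lambda$. The protected unit is one cost function, as in [1], where the released noisy gradients also determine all messages and actions.

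We use three standard facts [17].

- Post-processing preserves $\approx_\varepsilon$.
- Under adaptive composition, the parameters $\varepsilon$ add.
- If one player's costs are changed on rounds of total budget at most $\varepsilon$, then $\mathbb P(\mathcal O)\le e^\varepsilon\mathbb P'(\mathcal O)+\varepsilon e^{\varepsilon-\Lambda}$ (group privacy).

**Definition 2.** The *budget* of an interval $J$ of rounds is $\sum_{t\in J}\epsilon_t$. For an integer $P\ge1$ and real $K\ge1$, let $\Phi_T(P,K)$ be the largest total length of at most $P$ disjoint intervals in $\{1,\dots,T\}$, each of budget at most $K$.

For a constant schedule, $\Phi_T(P,K)=\min\{T,P\lfloor K/\epsilon\rfloor\}$.

**Lemma 1.** If $1\le K\le K'$, then $\Phi_T(P,K)\le\Phi_T(P,K')\le3(K'/K)\,\Phi_T(P,K)$.

*Proof.* The first inequality is immediate. For the second, cut an interval of budget at most $K'$ greedily into maximal pieces of budget at most $K$. Two consecutive pieces have total budget above $K$, so there are at most $2K'/K+1\le 3K'/K$ pieces. Keep the longest piece of each interval. □

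### 2.3. Graph theory

**Assumption 1.** The communication matrices $W_t=[W_{ij}(t)]$ are doubly stochastic, and $\|W_t-\frac1N\mathbf 1\mathbf 1^\top\|\le\alpha<1$.

The graphs of [1] are connected, with self-loops and positive weights at least $\underline w$. They satisfy this assumption with $\alpha^2=1-\underline w/(2N^2)$ [18].

### 2.4. Problem description

**Assumption 2.** Each $X_{i,t}$ is nonempty, compact and convex, and $\operatorname{diam}X_t\le D$.

**Assumption 3.** The following hold for all $i,t$, with positive constants $E,L,\mu,B$.

1. $\psi_{i,t}$ is $E$-Lipschitz on $\mathbb R^{n_i}$.
2. $F_{i,t}(x,y)$ is continuous and is $L$-Lipschitz in $y\in\mathbb R^m$.
3. On $X_t$, the map $F_t$ is $\mu$-strongly monotone, and $\|F_{i,t}(x_i,\tau_t(\mathbf x))\|\le B$.

Each game then has a unique Nash equilibrium $\mathbf x_t^*$, characterized by $\langle F_t(\mathbf x_t^*),\mathbf x-\mathbf x_t^*\rangle\ge0$ on $X_t$ [19]. It may lie on the boundary. As in [1], the regret is
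$$R_{i,T}=\sum_{t=1}^T\mathbb E\big[f_{i,t}(x_{i,t},\tau_t(x_{i,t},\mathbf x^*_{-i,t}))-f_{i,t}(x^*_{i,t},\tau_t(\mathbf x_t^*))\big].$$

Fix a public factorization $\psi_{i,t}=\phi_{i,t}\circ a_{i,t}$. Here $a_{i,t}$ is an affine map into $\mathbb R^{r_i}$ whose linear part satisfies $\|A_{i,t}\|\le1$, the map $\phi_{i,t}$ is $E$-Lipschitz, and $r=\max_ir_i\le d$. Put $S_{i,t}=a_{i,t}(X_{i,t})$ and
$$\eta_t=\sum_i\Big(\sup_{S_{i,t}}\|\phi_{i,t+1}-\phi_{i,t}\|+E\sup_{X_{i,t}}\|a_{i,t+1}-a_{i,t}\|\Big).$$

**Remark 1.** A factorization always exists: take $a_{i,t}=\mathrm{id}$, so that $r=d$. If the maps $\psi_{i,t}$ are affine and $m\le d$, take instead $a_{i,t}=\psi_{i,t}/E$ and $\phi_{i,t}=E\cdot\mathrm{id}$, so that $r=m$. In both cases $\eta_t$ is exactly the quantity of the same name in [1].

Given initial points $z_i\in X_{i,1}$, define
$$v_t=\|\mathbf x^*_{t+1}-\mathbf x^*_t\|+\frac{\eta_t}E,\qquad V_T=\xi_1+\sum_{t<T}v_t .$$
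Here $\xi_1=E^{-1}\big(\sum_i\|\psi_{i,1}(z_i)-\tau_1(\mathbf z)\|^2\big)^{1/2}$ is the initial disagreement.

## 3. Main results

Set
$$\kappa=1+\frac{2L^2E^2}{\mu^2},\qquad \chi=\frac1{(1-\alpha)^2},\qquad \zeta=\frac1{352\chi\kappa},$$
$$H=\sqrt{\Lambda(r+\Lambda)},\qquad \ell=\frac H{\zeta^2},\qquad M=\Big\lceil\Big(\frac d{r+\Lambda}\Big)^{1/4}\Big\rceil .$$

Give round $t$ the weight $w_t=\epsilon_t/7$. A *block* closes as soon as its total weight reaches $\ell$, and its last weight is reduced so that the total is exactly $\ell$. An *epoch* consists of $M$ consecutive blocks.

The algorithm uses four subroutines, each with fresh randomness.

**Gate$(x)$.** Let $h=2\Lambda+2$, so that $h\le3H$. Draw $\vartheta$ with density proportional to $e^{-|\vartheta-h/2|}$ on $[0,h]$, and return $\mathbf 1\{\vartheta<x\}$. The result is $0$ if $x\le0$, and is almost surely $1$ if $x\ge h$.

**Scale$((g_t))$.** For $j\in\mathbb Z$, bin $j$ consists of the rounds with $2^{j-1}<\|g_t\|\le2^j$. Mark it if Gate(weight of the bin $-\,H$) $=1$. Return $2^j$ for the highest marked bin, or $0$ if none is marked. Marked bins have weight above $H$, and bins of weight at least $4H$ are always marked.

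**Mean$((g_t))$**, on a block. Compute $c=\text{Scale}((g_t))$ and return
$$\frac1\ell\sum_tw_t\operatorname{clip}_c(g_t)+\mathcal N(0,\sigma^2I),\qquad\sigma=\frac{4c\sqrt\Lambda}\ell .$$

**Release$(z,(u_t))$**, on an epoch. Compute $c=\text{Scale}((u_t-z))$ and $\rho=c/M$. Within each block, compute
$$\lambda_t=\Big(1-\frac3\ell\sum_{t'}w_{t'}\mathbf 1\{\|u_t-u_{t'}\|>\rho\}\Big)_+,\qquad Q=\sum_tw_t\lambda_t .$$
Accept the block if Gate$((Q-\ell/2)/4)=1$. The center of an accepted block is $\bar u=Q^{-1}\sum_tw_t\lambda_tu_t$.

If $c=0$ or fewer than $M/2$ blocks are accepted, return $z$. Otherwise return the average of the accepted centers plus $\mathcal N(0,\sigma^2I)$, with $\sigma=80c\sqrt\Lambda/(\ell M^2)$.

**Algorithm 1 (player $i$).** Start with $z_i$ and $\hat s_i=a_{i,1}(z_i)$. In round $t$:

1. Play $x_{i,t}=\operatorname{proj}_{X_{i,t}}z_i$.
2. Set $s_{i,t}=\operatorname{proj}_{S_{i,t}}\hat s_i$ if $t$ opens a block. Otherwise set $s_{i,t}=\operatorname{proj}_{S_{i,t}}s_{i,t-1}$.
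3. Compute and transmit $y_{i,1}=\phi_{i,1}(s_{i,1})$ or, for $t>1$,
$$y_{i,t}=\sum_jW_{ij}(t-1)y_{j,t-1}+\phi_{i,t}(s_{i,t})-\phi_{i,t-1}(s_{i,t-1}).$$
4. Compute a hidden point $u_{i,t}\in X_{i,t}$ such that, for all $x\in X_{i,t}$,
$$\big\langle F_{i,t}(u_{i,t},y_{i,t})+\kappa\mu A_{i,t}^\top(a_{i,t}(u_{i,t})-s_{i,t}),\,x-u_{i,t}\big\rangle\ge0. \tag{1}$$
5. If a block ends, set $\hat s_i\leftarrow\hat s_i+\text{Mean}((a_{i,t'}(u_{i,t'})-\hat s_i)_{t'})$, with $t'$ ranging over that block.
6. If an epoch ends, set $z_i\leftarrow\text{Release}(z_i,(u_{i,t'})_{t'})$, with $t'$ ranging over that epoch.

A variational inequality with a continuous map on a compact convex set has a solution [19]. In (1) we choose the lexicographically smallest one.

**Remark 2.** Each player sends one $m$-vector per round, as in [1]. Step 4 uses the revealed cost function, whereas [1] evaluates only one gradient. The algorithm needs no knowledge of $T$, $V_T$, $B$, $D$ or future budgets.

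### 3.1. Privacy analysis

**Lemma 2.** Let $0<\varepsilon\le1$.

(a) If $|x-x'|\le\varepsilon$, then Gate$(x)\approx_\varepsilon$ Gate$(x')$.

(b) If $\|p-p'\|\le\varepsilon\sigma/(2\sqrt\Lambda)$, then $\mathcal N(p,\sigma^2I)\approx_\varepsilon\mathcal N(p',\sigma^2I)$.

*Proof.* (a) Let $G$ be the distribution function of $\vartheta$. Shifting a point of $[0,h]$ by $\varepsilon$ multiplies the density by at most $e^\varepsilon$. Hence $G(x+\varepsilon)\le e^\varepsilon G(x)+G(\varepsilon)$. Moreover,
$$G(\varepsilon)=\frac{e^\varepsilon-1}{2(e^{\Lambda+1}-1)}\le\varepsilon e^{-\Lambda}.$$
Symmetry gives the corresponding bound for $1-G$.

(b) The case $p=p'$ is trivial. Otherwise put $\nu=\|p-p'\|/\sigma$ and $b=\varepsilon/\nu-\nu/2$. Then $b\ge2\sqrt\Lambda-\frac14\ge\sqrt{2\Lambda}$. With $g$ standard normal,
$$\sup_{\mathcal O}[\mathbb P(\mathcal O)-e^\varepsilon\mathbb P'(\mathcal O)]=\mathbb E\big(1-e^{-\nu(g-b)}\big)_+\le\nu\,\mathbb E(g-b)_+\le\nu e^{-b^2/2}\le\varepsilon e^{-\Lambda}.\qquad\square$$

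**Lemma 3.** Replace the input vector of one round $t_0$, and put $w=w_{t_0}$. The two output laws are related by $\approx_{3w}$ for Mean and by $\approx_{4w}$ for Release.

*Proof.* At most two bin weights change, each by at most $w$, so Scale costs $2w$. Given $c$, the clipped mean changes by at most $2cw/\ell$. By Lemma 2(b) its noise step costs $w$. This proves the first claim.

For Release, fix $c$ and consider the block containing $t_0$. Primes refer to the second input. For $t\ne t_0$ we have $|\lambda_t-\lambda_t'|\le3w/\ell$. Hence $|Q-Q'|\le4w$, and the acceptance test costs $w$.

It remains to treat the last step when this block is accepted. Acceptance is impossible under both inputs unless $\max\{Q,Q'\}>\ell/2$. By symmetry assume $Q>\ell/2$. Then $Q'>0$, so both centers are defined.

Call a point of either input *active* if its coefficient $\lambda_t$ or $\lambda'_t$ is positive. The rounds farther than $\rho$ from an active point have weight below $\ell/3$. Since $w\le\ell/3$, any two active points are within $\rho$ of a common point $u_t$ with $t\ne t_0$. Thus every active point is within $2\rho$ of $\bar u'$. From
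$$Q(\bar u-\bar u')=\sum_tw_t\big[\lambda_t(u_t-\bar u')-\lambda_t'(u_t'-\bar u')\big]$$
we obtain $Q\|\bar u-\bar u'\|\le2\rho(3w+2w)$, so $\|\bar u-\bar u'\|\le20\rho w/\ell$.

An average of at least $M/2$ centers therefore changes by at most $40cw/(\ell M^2)=w\sigma/(2\sqrt\Lambda)$. The last step costs $w$, and the total is $4w$. □

**Theorem 1.** Algorithm 1 is private for every schedule $\epsilon_t\in(0,1]$ and every $\Lambda\ge2$.

*Proof.* The variables $x,s,y$ are functions of the public data and the outputs of Mean and Release. Given the earlier outputs, $u_{j,t'}$ depends on the costs only through $f_{j,t'}$. Changing $f_{i,t}$ therefore changes one input of one call to Mean and one input of one call to Release. All other calls have identical conditional laws. By Lemma 3 the total cost is $7w_t\le\epsilon_t$. □

### 3.2. Regret analysis

**Lemma 4.** Let $g_t\in\mathbb R^{r_i}$ be given on a block, and put $\Sigma^2=\sum_tw_t\|g_t\|^2$. Then
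$$\mathbb E\Big\|\text{Mean}((g_t))-\frac1\ell\sum_tw_tg_t\Big\|^2\le(12\zeta)^2\,\frac{\Sigma^2}\ell .$$

*Proof.* Assume $\Sigma>0$ and condition on the marks. Every vector altered by clipping lies in an unmarked bin, whose weight is below $4H$.

For $b>0$, the altered vectors of norm above $b$ contribute at most $\Sigma^2/b$ to $\sum w_t\|g_t\|$. The other altered vectors contribute at most $4H\sum_{2^j<2b}2^j\le16Hb$. Choosing $b=\Sigma/(4\sqrt H)$ bounds the squared bias by $64H\Sigma^2/\ell^2$.

If $c>0$, the highest marked bin gives $\Sigma^2\ge Hc^2/4$. The noise variance is therefore at most
$$\frac{16r\Lambda c^2}{\ell^2}\le\frac{64H\Sigma^2}{\ell^2},$$
because $r\Lambda\le H^2$. Add the two bounds and use $H/\ell=\zeta^2$. □

The next lemma is the step that produces the fourth root.

**Lemma 5.** Suppose that $\|u_t-p\|\le U$ throughout an epoch, and that the diameters of the sets $\{u_t\}$ in its $M$ blocks sum to at most $2U$. Then
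$$\mathbb E\|\text{Release}(z,(u_t))-p\|\le\tfrac12\|z-p\|+\tfrac52U .$$

*Proof.* Put $Z=\|z-p\|$, and condition on $c$ and the accepted blocks. Marked bins are nonempty, so $c\le2(Z+U)$.

Suppose a new point is returned. The average of the centers is within $U$ of $p$. The expected norm of the noise is at most
$$\frac{80c\sqrt{d\Lambda}}{\ell M^2}\le\frac{80cH}\ell\le\frac c4 .$$
The expected error is thus at most $Z/2+3U/2$.

If $z$ is returned and $Z\le5U$, the error is $Z\le Z/2+5U/2$.

Finally, we show that a new point is returned almost surely when $Z>5U$. All norms $\|u_t-z\|$ lie in $[Z-U,Z+U]$, so they occupy at most two bins. One bin has weight at least $M\ell/2\ge4H$ and is marked. Hence $c\ge Z-U>4U$. At most $2UM/c<M/2$ blocks have diameter above $\rho$. Every other block has $Q=\ell$ and is accepted, since $\ell/8\ge h$. □

We now analyze the hidden points. Write
$$\mathbf s_t^*=\operatorname{col}_ia_{i,t}(x_{i,t}^*),\qquad\tilde{\mathbf s}_t=\operatorname{col}_ia_{i,t}(u_{i,t}).$$
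The definition of $v_t$ gives $\|\mathbf s_{t+1}^*-\mathbf s_t^*\|\le v_t$. Double stochasticity gives
$$\bar y_t:=\frac1N\sum_iy_{i,t}=\frac1N\sum_i\phi_{i,t}(s_{i,t}).$$
Put $\xi_t=\|\mathbf y_t-\mathbf 1\otimes\bar y_t\|/E$, which agrees with the earlier definition at $t=1$.

**Lemma 6.** With $q=1-1/(4\kappa)$,
$$\|\tilde{\mathbf s}_t-\mathbf s_t^*\|\le q\|\mathbf s_t-\mathbf s_t^*\|+\xi_t,\qquad\|\mathbf u_t-\mathbf x_t^*\|\le\sqrt\kappa\,(\|\mathbf s_t-\mathbf s_t^*\|+\xi_t).$$

*Proof.* Drop the index $t$. Since each $\phi_i$ is $E$-Lipschitz,
$$\|\mathbf y-\mathbf 1\otimes\tau(\mathbf u)\|\le E(\xi+\|\tilde{\mathbf s}-\mathbf s\|).$$
Take $x=x_i^*$ in (1) and sum over $i$. Together with strong monotonicity and the equilibrium inequality, this yields
$$\begin{aligned}\mu\|\mathbf u-\mathbf x^*\|^2&\le\langle F(\mathbf u),\mathbf u-\mathbf x^*\rangle\\&\le LE(\xi+\|\tilde{\mathbf s}-\mathbf s\|)\|\mathbf u-\mathbf x^*\|-\kappa\mu\langle\tilde{\mathbf s}-\mathbf s,\tilde{\mathbf s}-\mathbf s^*\rangle .\end{aligned}$$
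By Young's inequality, the first term on the last line is at most
$$\tfrac\mu2\|\mathbf u-\mathbf x^*\|^2+\tfrac{\kappa\mu}2(\xi^2+\|\tilde{\mathbf s}-\mathbf s\|^2).$$
Also $2\langle\tilde{\mathbf s}-\mathbf s,\tilde{\mathbf s}-\mathbf s^*\rangle=\|\tilde{\mathbf s}-\mathbf s\|^2+\|\tilde{\mathbf s}-\mathbf s^*\|^2-\|\mathbf s-\mathbf s^*\|^2$. Therefore
$$\kappa^{-1}\|\mathbf u-\mathbf x^*\|^2+\|\tilde{\mathbf s}-\mathbf s^*\|^2\le\|\mathbf s-\mathbf s^*\|^2+\xi^2 .$$
Both claims follow, since $\|\tilde{\mathbf s}-\mathbf s^*\|\le\|\mathbf u-\mathbf x^*\|$ and $\sqrt{\kappa/(\kappa+1)}\le q$. □

Fix $T$ and an integer $P\ge1$ with $V_T\le PD$. For the analysis, keep the game constant from round $T$ on and set $\epsilon_t=1$ for $t>T$. This leaves the first $T$ rounds unchanged and ensures that the epoch containing $T$ ends. Sums over blocks and epochs below stop at the end of that epoch.

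For the block $I_b=[t_b,t_{b+1})$, put
$$\theta_b=\sum_{t\in I_b}v_t,\qquad\Delta_b=\theta_b+\max_{t\in I_b}\|\mathbf u_t-\mathbf x_t^*\| .$$

**Lemma 7.** $\sum_b\mathbb E\Delta_b\le267\chi\kappa^{3/2}PD$.

*Proof.* Let $\hat{\mathbf s}^b$ be the value of $\hat{\mathbf s}$ during block $b$. Define
$$e_b=\|\hat{\mathbf s}^b-\mathbf s^*_{t_b}\|,\qquad\omega_b=e_b+\theta_b,\qquad\Xi_b=\Big(\sum_{t\in I_b}\xi_t^2\Big)^{1/2}.$$

*Step 1: motion caused by the constraints.* For $t\in I_b$, let
$$G_t^2=\|\mathbf s_t-\mathbf s_t^*\|^2+\sum_{t_b\le k<t}\|\mathbf s_{k+1}-\mathbf s_k\|^2 .$$
Since $s_{i,t}^*\in S_{i,t}$, we have $G_{t_b}\le e_b$. Inside the block, the projection inequality gives
$$\|\mathbf s_{t+1}-\mathbf s_{t+1}^*\|^2+\|\mathbf s_{t+1}-\mathbf s_t\|^2\le(\|\mathbf s_t-\mathbf s_t^*\|+v_t)^2 .$$
Thus $G_{t+1}\le G_t+v_t$. It follows that
$$G_t+v_t\le\omega_b\quad(t\in I_b),\qquad\|\mathbf s_{t_{b+1}}-\mathbf s_{t_{b+1}-1}\|\le\omega_b+e_{b+1}. \tag{2}$$
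This estimate takes the place of the Hausdorff assumption of [1].

*Step 2: consensus.* Step 3 of the algorithm and Assumption 1 give
$$\xi_{t+1}\le\alpha\xi_t+\|\mathbf s_{t+1}-\mathbf s_t\|+v_t .$$
By Minkowski's inequality and (2), $\Xi_b\le\xi_{t_b}+\alpha\Xi_b+2\omega_b$.

A block has at least $\ell\ge1/(1-\alpha)$ rounds. Unrolling the recursion over it therefore gives
$$\xi_{t_{b+1}}\le\tfrac12\xi_{t_b}+\frac{3\omega_b}{1-\alpha}+e_{b+1}.$$
Summation yields $\sum_b\xi_{t_b}\le2\xi_1+8(1-\alpha)^{-1}\sum_b\omega_b$. Consequently,
$$\sum_b\Xi_b\le\chi\Big(2\xi_1+10\sum_b\omega_b\Big). \tag{3}$$

*Step 3: contraction.* Condition on the randomness of earlier blocks. This fixes all inputs of Mean in block $b$.

By Lemma 6, (2), $w_t\le1$ and $\ell^{-1/2}\le\zeta$,
$$\Big(\frac1\ell\sum_{t\in I_b}w_t\|\tilde{\mathbf s}_t-\mathbf s_t^*\|^2\Big)^{1/2}\le q\omega_b+\zeta\Xi_b .$$
The weighted mean of $\tilde{\mathbf s}_t$ is thus within $q\omega_b+\zeta\Xi_b+\theta_b$ of $\mathbf s^*_{t_{b+1}}$. Since $\|\hat{\mathbf s}^b-\mathbf s_t^*\|\le\omega_b$, the weighted root mean square of $\tilde{\mathbf s}_t-\hat{\mathbf s}^b$ is at most $2\omega_b+\zeta\Xi_b$.

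Sum Lemma 4 over the players and use $12\zeta\le1$. This gives
$$\mathbb Ee_{b+1}\le(q+24\zeta)\mathbb E\omega_b+2\zeta\,\mathbb E\Xi_b+\theta_b .$$
All these expectations are finite by induction. Put $\Omega=\sum_b\mathbb E\omega_b$. Using (3), $e_1\le D$ and $4\chi\zeta\le1$, we get
$$\Omega\le(q+44\chi\zeta)\Omega+D+\xi_1+2\sum_b\theta_b\le\Big(1-\frac1{8\kappa}\Big)\Omega+3PD .$$
Hence $\Omega\le24\kappa PD$.

Finally, Lemma 6 gives $\Delta_b\le\theta_b+\sqrt\kappa(\omega_b+\Xi_b)$. Summing and applying (3) proves the claim. □

**Theorem 2.** Suppose Assumptions 1–3 hold, and let
$$K=\sqrt\Lambda\,[(d+\Lambda)(r+\Lambda)]^{1/4}.$$
For every schedule $\epsilon_t\in(0,1]$, every $T$, every integer $P\ge1$ with $V_T\le PD$, and every player $i$, Algorithm 1 satisfies
$$R_{i,T}\le C\,BD\,\Phi_T(P,K),\qquad C=\frac{C_0\kappa^{7/2}}{(1-\alpha)^6},$$
where $C_0$ is an absolute constant. In particular, if $\epsilon_t=\epsilon$ for all $t$, then
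$$R_{i,T}\le C\,B\,(D+V_T)\,\frac K\epsilon .$$

*Proof.* Let epoch $k$ start at round $T_k$, and let $z_i^k$ be the value of $z_i$ during it. Put $Z_k=\|z_i^k-x^*_{i,T_k}\|$, and let $U_k$ be the sum of $\Delta_b$ over its blocks.

Every $u_{i,t}$ in the epoch is within $U_k$ of $p=x^*_{i,T_{k+1}}$. The points of block $b$ have diameter at most $2\Delta_b$. Also $\|z_i^k-p\|\le Z_k+U_k$. Lemma 5, applied conditionally on the inputs of Release, gives
$$\mathbb EZ_{k+1}\le\tfrac12\mathbb EZ_k+3\mathbb EU_k .$$
Since $Z_1\le D$, we obtain $\sum_k\mathbb EZ_k\le2D+6\sum_k\mathbb EU_k$.

For $t$ in epoch $k$, nonexpansiveness of the projection gives
$$\mathbb E\|x_{i,t}-x_{i,t}^*\|\le\beta_k:=\min\{D,\mathbb E(Z_k+U_k)\}.$$
By Lemma 7, $\sum_k\beta_k\le1871\chi\kappa^{3/2}PD$.

Intersect the epochs with $\{1,\dots,T\}$. Let $\mathcal L$ be the total length of the $P$ longest, or of all of them if there are fewer. Every other epoch has length at most $\mathcal L/P$. Assumption 3 then gives
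$$R_{i,T}\le B\sum_{t\le T}\mathbb E\|x_{i,t}-x_{i,t}^*\|\le B\Big(D\mathcal L+\frac{\mathcal L}P\sum_k\beta_k\Big)\le1872\chi\kappa^{3/2}BD\mathcal L .$$

A block has budget at most $7\ell+1\le8\ell$. Since $r\le d$, we have $MH\le2K$. Each epoch therefore has budget at most $16\zeta^{-2}K$. Lemma 1 gives $\mathcal L\le48\zeta^{-2}\Phi_T(P,K)$, which proves the first bound.

For the second, take $P=\max\{1,\lceil V_T/D\rceil\}$. □

### 3.3. Lower bounds

Consider the following *quadratic games*. Player 1 acts in the unit ball of $\mathbb R^d$, with cost $\frac12\|x-p_t\|^2$ and $\|p_t\|\le1$. The other players have the single action $0$, and all aggregation maps vanish.

These games satisfy Assumptions 2 and 3 with $\mu=L=E=1$, $B=D=2$ and $r=1$. For them,
$$V_T=\sum_{t<T}\|p_{t+1}-p_t\|,\qquad R_{1,T}=\tfrac12\sum_{t\le T}\mathbb E\|x_{1,t}-p_t\|^2 .$$

**Theorem 3.** Fix any schedule, any $T$ and any integer $P\ge1$. Consider an algorithm whose actions are feasible and private on the quadratic games. It may be centralized and may see all costs in advance.

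(a) For every $d\ge1$ and $\Lambda\ge2$, some quadratic game with $V_T\le2P$ has
$$R_{1,T}\ge\Phi_T(P,1)/80 .$$

(b) If also $2\ln d\le\Lambda\le d$, some quadratic game with $V_T\le2P$ has
$$R_{1,T}\ge c_0\,\Phi_T(P,d^{1/4}\Lambda^{3/4}),$$
where $c_0>0$ is an absolute constant.

*Proof.* (a) Choose intervals attaining $\Phi_T(P,1)$. On each, let $p_t=(\pm\frac12,0,\dots,0)$ with an independent uniform sign. Set $p_t=0$ elsewhere. Then $V_T\le P$.

Fix a round in one interval and condition on the other signs. Let $\pi_+$ and $\pi_-$ be the probabilities that the first coordinate of $x_{1,t}$ has the wrong sign in the two cases, counting zero as positive. Group privacy gives $1-\pi_-\le e\pi_++e^{-1}$. Hence $\pi_++\pi_-\ge1/5$. A wrong sign costs at least $1/8$, so the round contributes at least $1/80$ on average. Some choice of signs attains the average total.

(b) For $d$ below any absolute constant, the claim follows from (a) and Lemma 1. We may therefore assume that $d$ is large. Put
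$$\Lambda_0=\min\{\Lambda,2^{-14}d\},\qquad M_0=\big\lfloor(2^{-14}d/\Lambda_0)^{1/4}\big\rfloor,\qquad K_0=M_0\Lambda_0/8 .$$
Then $\Lambda_0\ge2\ln d\ge8$, $M_0\ge1$ and $K_0\ge2^{-18}d^{1/4}\Lambda^{3/4}$. The algorithm remains private with $\Lambda_0$ in place of $\Lambda$.

*Construction.* Choose intervals attaining $\Phi_T(P,K_0)$. Cut each greedily into pieces of budget at most $\Lambda_0/4$. Every piece except the last has budget above $\Lambda_0/4-1\ge\Lambda_0/8$, so there are at most $M_0$ pieces.

Independently for each interval, draw independent vectors $g_0,\dots,g_{M_0}\sim\mathcal N(0,I/d)$, and put
$$Y_j=g_0+g_j/M_0 .$$
Call the draw *good* if all $\|g_j\|\le2$. By Gaussian concentration, it is bad with probability at most $(M_0+1)e^{-d/2}$.

For a good draw, set $p_t=Y_j/8$ on piece $j$. For a bad draw, and outside the intervals, set $p_t=0$. Each interval contributes at most $1/2$ to the path length internally, and at most $1$ at its ends. Thus $V_T\le2P$ for every draw.

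*Correlation bound.* Fix a round $t$ in piece $j$ of one interval, and condition on the draws for the other intervals. Let $x$ be player 1's action in that round when every piece $k$ of this interval carries $\operatorname{clip}_1(Y_k/8)$, whether or not the draw is good. On good draws this is the actual run.

For $k\ge1$, let $x'$ be the corresponding action with $g_k$ replaced by an independent copy. Then $x'$ is independent of $g_k$ and $\|x'\|\le1$, so
$$\mathbb P\big(\langle x',g_k\rangle>\sqrt{2\Lambda_0/d}\big)\le e^{-\Lambda_0}.$$
The two inputs differ only on piece $k$. Apply group privacy conditionally on all the Gaussian vectors, and then average:
$$\mathbb P\big(\langle x,g_k\rangle>\sqrt{2\Lambda_0/d}\big)\le(1+\Lambda_0/4)e^{-3\Lambda_0/4}\le e^{-\Lambda_0/2}\le1/d .$$
Since $\mathbb E\|g_k\|^2=1$, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle x,g_k\rangle\le\sqrt{2\Lambda_0/d}+d^{-1/2}\le2\sqrt{\Lambda_0/d}. \tag{4}$$

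*Loss bound.* The centered Gaussian vector $g_0-M_0\sum_{k\ge1}g_k$ is uncorrelated with every $Y_k$. It is therefore independent of $(Y_k)_k$, and hence of $x$. It follows that $\mathbb E\langle x,g_0\rangle=M_0\sum_{k\ge1}\mathbb E\langle x,g_k\rangle$. By (4),
$$\mathbb E\langle x,Y_j\rangle\le4M_0^2\sqrt{\Lambda_0/d}\le2^{-5}.$$
Consequently,
$$\mathbb E\|x-Y_j/8\|^2\ge\tfrac1{64}\mathbb E\|Y_j\|^2-\tfrac14\mathbb E\langle x,Y_j\rangle\ge2^{-7}.$$

We have $\mathbb E\|Y_j\|^4\le12$ and $\|x\|\le1$. By Cauchy–Schwarz, bad draws contribute at most $2\big((M_0+1)e^{-d/2}\big)^{1/2}$ to this expectation. This is at most $2^{-8}$ for large $d$.

Every round in the chosen intervals thus has expected regret at least $2^{-9}$, and all other rounds have nonnegative regret. Some draw attains the average total. Lemma 1 completes the proof. □

**Corollary 1.** Fix $N$, $\alpha$, $E$, and constants $\mu\le1\le L$ and $B,D\ge2$. Let $R_T^*(P)$ be the minimax value of $\max_iR_{i,T}$ over private algorithms and over games that satisfy Assumptions 1–3 with dimensions at most $d,r$ and $V_T\le PD$. For every schedule:

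(i) $R_T^*(P)\asymp\Phi_T(P,1)$, with factors depending only on the fixed constants, $d$ and $\Lambda$.

(ii) If $\max\{r,2\ln d\}\le\Lambda\le d$, then
$$R_T^*(P)\asymp\Phi_T(P,d^{1/4}\Lambda^{3/4}),$$
with factors depending only on the fixed constants. For a constant schedule, this has order $\min\{T,\,Pd^{1/4}\Lambda^{3/4}/\epsilon\}$.

*Proof.* The class contains the quadratic games with $V_T\le 2P$. Combine Theorems 1–3 with Lemma 1. In case (ii), use $K\le\sqrt2\,d^{1/4}\Lambda^{3/4}$. □

**Remark 3.** For fixed $d,\Lambda$ and variation bounds $P_T$, sublinear worst-case regret is possible exactly when $\Phi_T(P_T,1)=o(T)$.

For example, take $\epsilon_t=t^{-\nu}$ and $P_T=\lceil T^\gamma\rceil$ with $\nu,\gamma\ge0$. Every interval of unit budget has length at most $T^\nu$, and lengths of this order (capped by $T/2$) are attained in $[T/2,T]$. The minimax regret therefore has order $\min\{T,T^{\nu+\gamma}\}$.

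**Remark 4.** The bound stated in [6] contains no variation term. Theorem 3(a) shows that such a term cannot be avoided in the present model.

## 4. A Nash–Cournot example

This example is analytical, and no simulation is reported.

Firm $i$ operates $d$ plants, with a production plan $x_i\in X_{i,t}\subset\mathbb R^d$. It supplies $\psi_i(x_i)=\langle b_i,x_i\rangle$ units of one good, where $\|b_i\|=1$. Its cost is
$$f_{i,t}(x_i,y)=c_{i,t}(x_i)-(\pi_t-y)\langle b_i,x_i\rangle ,$$
where $c_{i,t}$ is continuously differentiable and $\mu$-strongly convex, and $\pi_t$ is the price intercept. Then
$$F_{i,t}(x_i,y)=\nabla c_{i,t}(x_i)+\big(y-\pi_t+\tfrac1N\langle b_i,x_i\rangle\big)b_i .$$
The pseudogradient is $\mu$-strongly monotone, $L=E=r=1$, and $\eta_t=0$. The local problem (1) is a strongly convex program.

Suppose Assumptions 1 and 2 hold, the gradients are bounded by $B$, the budget is constant, and $\Lambda\le d$. Theorem 2 gives
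$$R_{i,T}=O\Big(B\Big(D+\xi_1+\sum_{t<T}\|\mathbf x^*_{t+1}-\mathbf x^*_t\|\Big)\frac{d^{1/4}\Lambda^{3/4}}\epsilon\Big),$$
with a factor depending only on $\mu$ and $\alpha$.

In particular, let the capacity sets alternate between two distinct sets while the equilibrium stays fixed. The total one-way Hausdorff distance is then linear in $T$, so the theorem of [1] does not apply. The regret of Algorithm 1 remains bounded.

## 5. Conclusion

For strongly monotone online aggregative games fixed in advance, we determined how the minimax private regret depends on the variation and on the whole budget schedule. When $\max\{r,2\ln d\}\le\Lambda\le d$, we also determined its dependence on $d$ and $\Lambda$, which is $d^{1/4}\Lambda^{3/4}$.

We have not proved that the factor $r^{1/4}$ is necessary when $r\gg\Lambda$. Nor do we know whether every nonlinear aggregate in fixed dimension admits the fourth-root rate. The constants are large and have not been optimized.
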